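# Weighted average treatment effect on the treated, with many covariates: minimax rates for trimming, truncation and overlap weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Trimming, truncation and overlap weighting limit extreme propensity score (PS) weights among controls, and each defines a weighted average treatment effect on the treated (WATT). Liu, Li, Zhou and Matsouaka showed that the WATT weighting estimator is asymptotically linear when the PS model is correct and has a fixed number $p$ of covariates. We let $p$ grow up to a small multiple of the sample size $N$. We assume a logistic PS model and an unknown sub-Gaussian covariate distribution, with no sparsity and no outcome model.

For trimming and truncation we find the minimax rate up to constants, including its logarithmic and iterated logarithmic factors. The trimmed effect is not uniformly root-$N$ estimable once $p\ge\log N$. The truncated effect is so exactly when $p=O\{(N\log N)^{3/5}(\log\log N)^{-2/5}\}$. For overlap weights and smooth trimming, the rate is $N^{-1/2}+\exp\{-\Theta(\sqrt{N\log p/p})\}$. Below the respective root-$N$ thresholds, our estimator is asymptotically linear and gives uniformly valid confidence intervals.

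## 1 Introduction

Propensity score (PS) weighting is a standard way to estimate the average treatment effect on the treated (ATT). Controls whose PS is near 1 receive very large weights, so analysts often trim these participants, cap their weights, or shrink the weights smoothly [2,3]. Liu et al. [1] placed these practices in one class of estimands, the WATT, indexed by a tilting function. They also proposed its overlap weighted member, the OWATT. Their Theorem 1 states that the weighting estimator is asymptotically linear and normal under a correct generalized linear PS model of fixed dimension. Since misspecification biases these estimators, they recommend very rich PS models. This raises the question of how rich the model can be.

Existing answers concern smooth functionals. Su et al. [4] and Lin et al. [5] showed that plug-in weighting can fail when $p$ reaches $\sqrt N$. They also showed that an analytic or jackknife correction restores normality up to roughly $N^{2/3}$. For analytic functionals of a mean, Chang and Kuchibhotla [6] allow dimension $o(N/\log^2N)$. Results with $p$ proportional to $N$ use outcome models together with Gaussian or similarly structured covariates [7–9]. Wang and Shah [10] need no outcome model but assume a sparse PS. Methods with flexible nuisance estimators exist for weighted effects with smooth tilting functions [11,12].

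Trimming and truncation are not smooth, and these results do not cover them. To our knowledge, the minimax rate in growing dimension has not been determined for them or for the OWATT.

Our main contribution is to determine these rates for $\log N\le p\le c_0N$. When $p\le N/\log^2N$, the first two take the simple forms below.

| Tilting function | Minimax rate | Root-$N$ estimation is possible |
|---|---|---|
| Trimming | $\dfrac{p^{1/4}}{\sqrt N}+\Big(\dfrac pN\Big)^{3/4}\dfrac{(\log\log p)^{1/2}}{(\log p)^{1/4}}$ | nowhere in the range |
| Truncation | $\dfrac1{\sqrt N}+\Big(\dfrac pN\Big)^{5/4}\dfrac{(\log\log p)^{1/2}}{(\log p)^{3/4}}$ | iff $p\lesssim\dfrac{(N\log N)^{3/5}}{(\log\log N)^{2/5}}$ |
| Overlap, smooth trimming | $\dfrac1{\sqrt N}+\exp\Big\{-\Theta\Big(\sqrt{\dfrac{N\log p}p}\Big)\Big\}$ | for $p\le\dfrac{cN}{\log N}$, not for $p\ge\dfrac{CN}{\log N}$ |

We build on several earlier ideas. Removing bias by U-statistics comes from higher-order influence functions [13]; see also [6] and the tree expansions for moment conditions in [14]. Estimating an approximation of a nonsmooth function without bias goes back to [15,16]. Our minimum distance step is in the spirit of Yatracos [17]. The lower bounds use Ingster's second moment method [18] and oscillations along a hidden direction, as in [19,20]. The main new step is to treat the frequencies of the weight in two bands. Low frequencies are averaged over the sample, and higher ones over a fitted covariate distribution.

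Section 2 sets out the model. Section 3 gives the estimator and the theorems, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Definitions and Notations

### 2.1 The weighted average treatment effect on the treated (WATT)

We observe $N$ independent copies of $O=(X,Z,Y)\sim P$, with covariates $X\in\mathbb R^p$, treatment $Z\in\{0,1\}$ and outcome $Y$. The PS is $e(X)=P(Z=1\mid X)$, and $\sigma(u)=1/(1+e^{-u})$. Under the logistic model $e(X)=\sigma(X^\top\beta)$, a tilting function $h\ge0$ of the PS gives a control the weight $\omega(X^\top\beta)$, where
$$\omega(u)=e^u\,h\{\sigma(u)\}.$$
With $M_W=\mathbb E\{W\omega(X^\top\beta)\}$, the WATT of [1] is
$$\tau=\mu_1-\mu_0,\qquad \mu_1=\frac{\mathbb E(ZY)}{\mathbb E(Z)},\qquad\mu_0=\frac{M_{(1-Z)Y}}{M_{1-Z}}.$$
Throughout, $W$ stands for $1-Z$ or $(1-Z)Y$.

For a constant $B$, let $\mathcal P$ be the set of laws satisfying the following assumptions.

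1. *PS model:* $e(X)=\sigma(X^\top\beta)$ with $\|\beta\|\le B$.
2. *Covariates:* $\mathbb E(XX^\top)\succeq I_p/B$, and $\mathbb E\exp\{(v^\top X)^2/B^2\}\le2$ for all unit vectors $v$.
3. *Continuous score:* for all $\|b-\beta\|\le1/B$, all unit $v$ and all open intervals $I$,
$$\mathbb E\big[\exp\{(v^\top X)^2/B^2\}\,\mathbf 1(X^\top b\in I)\big]\le B|I|.\tag{1}$$
4. *Outcome and target:* $|Y|\le1$ and $M_{1-Z}\ge1/B$.

**Remarks.** The PS may come arbitrarily close to 0 and 1. The covariates may be dependent and may include an intercept. Suppose one covariate has a coefficient bounded away from zero and a conditional density at most $Ce^{-x^2/C}$ given the others. Integrating over that covariate shows that Assumption 3 then holds, after enlarging $B$.

The minimax error is
$$\mathfrak R=\inf\Big\{r>0:\ \inf_{\hat\tau}\sup_{P\in\mathcal P}P(|\hat\tau-\tau|>r)\le1/4\Big\}.$$

### 2.2 Three types of tilting functions

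Suppose $\omega$ is bounded and is twice continuously differentiable on each side of a point $u_0$, with both derivatives bounded and integrable.

* It has a **jump** (order $s=1$) if $\omega$ is discontinuous at $u_0$. Trimming at level $\alpha$ is of this type, with $\omega(u)=e^u\mathbf 1(u\le u_0)$ and $u_0=\log\{(1-\alpha)/\alpha\}$.
* It has a **kink** (order $s=2$) if $\omega$ is continuous at $u_0$ and $\omega'$ is not. Examples are truncation, $\omega(u)=\min(e^u,e^{u_0})$, and the matching function $h(e)=\min(e,1-e)$.

In both cases, discontinuity means that the one-sided limits differ.

We call $h$ **analytic** if it is a nonconstant entire function that is positive on $(0,1)$. This covers the OWATT, $h(e)=e(1-e)$, and smooth trimming [2] with a fixed smoothing parameter.

The rates are expressed through
$$d=\max(p,\log N),\quad\kappa=\frac dN,\quad\gamma=\frac{d^{1/4}}{\sqrt N},\quad T=\sqrt{\frac{\log d}\kappa},\quad\ell=\log\log d,$$
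$$\Delta_s=T^{-s}\min\{1,\sqrt{\kappa\ell T}\}.$$
Note that $\gamma^2=\sqrt{\kappa/N}$ and $T\gamma<1$.

## 3 Weighted Average Treatment Effect on the Treated with Many Covariates

### 3.1 Debiased weights

Split the sample into three folds of size $n=\lfloor N/3\rfloor$, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. On half of fold 1, compute the maximum likelihood estimator $\tilde\beta$, and put $\tilde e(x)=\sigma(x^\top\tilde\beta)$. Let $\tilde{\mathcal I}$ be the average of $\frac12|Z-\tilde e(X)|XX^\top$ over the other half.

For a signed measure $Q$, define
$$R=\tilde{\mathcal I}^{-1}X\{Z-\tilde e(X)\},\qquad V=(\tfrac12-Z)X,\qquad\Gamma_Q(\delta)=\delta+\int Re^{V^\top\delta}\,dQ.$$
Conditioning on $X$ shows that $\delta^*=\beta-\tilde\beta$ is a fixed point of $\Gamma_P$. The underlying estimating equation is a reweighted score of the exponential loss [21].

Let $\delta_Q(\lambda)$ be the formal power series in $\lambda$ that solves $\delta=\lambda\Gamma_Q(\delta)$. For an entire function $H$ on $\mathbb C^p$, put
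$$\Psi_H(Q)=\sum_{k=0}^K[\lambda^k]\,H\{\delta_Q(\lambda)\},\qquad K=\big\lceil3\log_2N+\min\{\sqrt d,(\kappa\ell^2)^{-1}\}\big\rceil,$$
where $[\lambda^k]$ extracts a coefficient. By induction, $\Psi_H$ is a polynomial of degree at most $K$ in moments of $Q$. Let $\widehat H$ be its U-statistic on fold 2. That is, each product of $m$ moments is replaced by the corresponding average over $m$ distinct observations.

For an entire function $f$ of one variable, take $H_x(\delta)=f\{x^\top(\tilde\beta+\delta)\}$ and define the *debiased weight* $\hat f(x)=\widehat{H_x}$. It estimates $f(x^\top\beta)$ and is linear in $f$.

### 3.2 The estimator

We first approximate $\omega$ by entire functions $\omega_t$.

* *Jump or kink.* Fix a function $\chi$ whose Fourier transform is smooth, even, nonnegative, equal to 1 on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Let $\chi_t(u)=t\chi(tu)$ and $\omega_t=\omega*\chi_t$.
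* *Analytic.* The function $\omega(u)/\cosh(2u)$ is holomorphic and $O(e^{-|\Re u|})$ on $|\Im u|\le\pi/8$. Shifting the contour in its Fourier transform gives $\omega(u)=\int\nu(\xi)\cosh(2u)e^{i\xi u}d\xi$ with $|\nu(\xi)|\le Ce^{-\pi|\xi|/8}$. Let $\omega_t$ be this integral over $|\xi|\le t$.

For a small constant $c_1$, put $T_1=c_1T$. In the analytic case let $T_2=T_1$. Otherwise let
$$T_2=c_1\max\big[T,\ \min\{\gamma^{-1},(\kappa\ell)^{-1}\}\big].$$
Write $f_*=\omega_{T_2}-\omega_{T_1}$.

Let $\mathcal B$ be the ball of radius $C_0\sqrt\kappa$ about $\tilde\beta$, with $C_0$ from Lemma 1. Let $\mathcal Q$ consist of the laws of $O$ that satisfy $|Y|\le1$, the exponential moment bound in Assumption 2, and (1) for every $b\in\mathcal B$. Choose $\check Q\in\mathcal Q$ to minimize
$$\sup_{b\in\mathcal B}\big|(Q-\mathbb P_3)\{Wf_*(X^\top b)\}\big|.$$
The set $\mathcal Q$ is weakly compact, with closed graph in $\tilde\beta$, and the criterion is continuous. Hence a measurable minimizer exists when $\mathcal Q$ is nonempty. We estimate $M_W$ by
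$$\widehat M_W=\mathbb P_3\{W\hat\omega_{T_1}(X)\}+\mathbb E_{\check Q}\{W\hat f_*(X)\},\tag{2}$$
omitting the second term when $T_2=T_1$.

We average (2) over the three cyclic assignments of the folds and take the ratio to obtain $\hat\mu_0$. Finally, $\hat\tau=\hat\mu_1-\hat\mu_0$, where $\hat\mu_1$ is the mean outcome of the treated. If any step is undefined, we set $\hat\tau=0$.

### 3.3 Inference

Constants below depend only on $(B,h)$, and stochastic orders are uniform over $\mathcal P$.

**Theorem 1.** *Fix $h$ and a sufficiently large $B$. There is $c_0>0$ such that, for all large $N$ and $\log N\le p\le c_0N$:*

*(a) if $\omega$ has a jump, then $\mathfrak R\asymp\gamma+\Delta_1$;*

*(b) if $\omega$ has a kink, then $\mathfrak R\asymp N^{-1/2}+\Delta_2$;*

*(c) if $h$ is analytic, then $c(N^{-1/2}+e^{-CT})\le\mathfrak R\le C(N^{-1/2}+e^{-cT})$.*

*The estimator $\hat\tau$ attains the upper bounds, which also hold for $p<\log N$.*

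*Proof.* See Appendices A.4 and A.5.

Let $\mathcal I=\mathbb E[e(X)\{1-e(X)\}XX^\top]$ and $b_0=\mathbb E\{(1-Z)(Y-\mu_0)\omega'(X^\top\beta)X\}$. Define
$$\varphi(O)=\frac{Z(Y-\mu_1)}{\mathbb E(Z)}-\frac{(1-Z)\omega(X^\top\beta)(Y-\mu_0)+b_0^\top\mathcal I^{-1}X\{Z-e(X)\}}{M_{1-Z}}.$$
Form $\hat\varphi$ by substituting $\tilde\beta$, $\tilde{\mathcal I}$, the estimates of the four scalars, and the fold 2 sample analogue of $b_0$. Put $\hat v=\mathbb P_3\hat\varphi^2$.

**Theorem 2.** *Suppose either that $\omega$ has a kink and $p=o\{(N\log N)^{3/5}(\log\log N)^{-2/5}\}$, or that $h$ is analytic and $p\le cN/\log N$ for a small constant $c$. Then*
$$\hat\tau-\tau=\frac1N\sum_{i=1}^N\varphi(O_i)+o_P(N^{-1/2}),\qquad\hat v-\mathbb E\varphi^2=o_P(1).$$
*Hence $\sqrt{N/\hat v}\,(\hat\tau-\tau)\to_d\mathrm N(0,1)$, uniformly over laws with $\mathbb E\varphi^2$ bounded away from zero. Assumption 3 is not needed when $h$ is analytic.*

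*Proof.* See Appendix A.4.

We make three remarks on these results.

1. The ranges in Theorem 2 cannot be enlarged in order. By Theorem 1(b), no estimator of the truncated effect is uniformly root-$N$ consistent when $p$ exceeds the stated order by a diverging factor. By Theorem 1(c), the OWATT has $\mathfrak R\ge N^{-1/4}$ once $p\ge CN/\log N$.

2. For fixed $p$, $\varphi$ is the usual influence function of the normalized weighting estimator with a maximum likelihood PS. Theorem 2 therefore extends the conclusion of [1] at no first-order cost. Our variance differs from the one printed in [1], where the outcomes are not centered. For $h\equiv1$ and $Y\equiv1$ the estimator in [1] is zero, whereas that expression is generally positive.

3. For comparison, Lemma 4(i) and (ii) with $f=\exp$ give the rate $N^{-1/2}$ for the unmodified ATT for all $p\le c_0N$. With $B$ fixed, each of the modified estimands thus tolerates fewer covariates than the ATT itself.

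## 4 Discussion

The tilting function determines both the target population and how rich a PS model the data can support. A jump costs accuracy even when $p$ is of order $\log N$. A kink costs nothing to first order until $p$ is near $N^{3/5}$, and overlap weights cost nothing until $p$ is of order $N/\log N$. This gives a further reason, besides the absence of a threshold to choose, to prefer the OWATT to trimming and truncation.

The results have limits. They concern the logistic link and bounded outcomes, and $c_0$ may be small. The two constants in the exponent of Theorem 1(c) are not matched. The lower bounds use irregular outcome regressions, so outcome assumptions may permit faster rates.

Finally, the estimator is meant to show what is statistically possible. Its tuning depends on $B$, and we do not claim that the U-statistics or the minimum distance step can be computed efficiently. We therefore report no simulations.

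## A Appendix: Technical Proofs

We take $N$ large and $\kappa$ small. Then $\ell$ and $T_1$ are large, and $K\le\min(6d,n)$. We write $\|\cdot\|_q$ for norms of random variables and $\|\cdot\|_{L^q}$ for Lebesgue norms. Transposes are not conjugated, and spans are complex unless stated otherwise. "Sub-Gaussian" means that all unit linear forms have $\psi_2$ norm at most $C$.

### A.1 Preliminaries

We use two standard facts [22, Chapters 4 and 8]. Each holds with probability at least $1-2e^{-x^2}$.

**(F1)** Suppose a process on a set of diameter $r$ in $\mathbb R^m$ has increments of $\psi_2$ norm at most $A$ times the distance. Then its oscillation is at most $CAr(\sqrt m+x)$.

**(F2)** For i.i.d. sub-Gaussian $A_1,\dots,A_m\in\mathbb R^p$,
$$\Big\|\sum_iA_iA_i^\top-m\,\mathbb E(A_1A_1^\top)\Big\|\le C\{\sqrt{m(p+x^2)}+p+x^2\}.$$
In particular, the matrix $(A_1,\dots,A_m)$ has norm at most $C(\sqrt m+\sqrt p+x)$.

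**Lemma 1.** *We have $cI_p\preceq\mathcal I\preceq CI_p$. With probability at least $1-C/N$, $\|\tilde\beta-\beta\|\le C_0\sqrt\kappa$ and $\|\tilde{\mathcal I}-\mathcal I\|\le C\sqrt\kappa$.*

*Proof.* Let $L_b=\log(1+e^{X^\top b})-ZX^\top b$. For $\|b\|\le B+1$, unit $v$ and a large constant $A$, Cauchy–Schwarz gives $\mathbb E\{(v^\top X)^2\mathbf 1(|X^\top b|\le A)\}\ge1/(2B)$. So the Hessian of $\mathbb EL_b$ lies between $cI_p$ and $CI_p$ on this ball.

Since $|L_b-L_{\bar b}|\le|X^\top(b-\bar b)|$, (F1) applies to the centered empirical loss. For $r\le1$, with probability $1-2/N$, the empirical mean of $L_b-L_\beta$ is at least $cr^2-Cr\sqrt\kappa$ on the sphere $\|b-\beta\|=r$. This is positive for $r=C_0\sqrt\kappa$, so convexity places $\tilde\beta$ inside the sphere.

The last claim follows from (F2), from $|\tilde e(X)-e(X)|\le|X^\top\delta^*|$, and from $\mathbb E\{\frac12|Z-e(X)|\mid X\}=e(X)\{1-e(X)\}$. ∎

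Through Appendix A.4 we condition on fold 1 and work on this event. Then $R$ and $V$ are sub-Gaussian, $\beta\in\mathcal B$, and $P\in\mathcal Q$.

**Lemma 2.** *Let $\mathcal Y$ be the centered ball of radius $\rho$ in a subspace of $\mathbb C^p$ of dimension at most $j$. Let $g:\mathcal Y\to\mathbb C^p$ be $(b/\rho)$-Lipschitz with $\|g(0)\|\le b$. For at most $j$ independent sub-Gaussian vectors $A_i$, put $S=\sup_y\{\sum_i|A_i^\top g(y)|^2\}^{1/2}$. Then $\|S\|_{12}\le Cb\sqrt j$, and $\mathbb Ee^{xS}\le e^{C(j+x^2b^2)}$ for $x\ge0$.*

*Proof.* The variable $S$ is the supremum of $\Re\sum_i\alpha_iA_i^\top g(y)$ over $\|\alpha\|\le1$ and $y\in\mathcal Y$. This process has mean at most $Cb\sqrt j$ and vanishes at $\alpha=0$. Its centered increments have $\psi_2$ norm at most $Cb$ times the distance in $(\alpha,y/\rho)$, a parameter of real dimension at most $4j$. By (F1), $P\{S>Cb(\sqrt j+x)\}\le2e^{-x^2}$. Integrating gives both claims. ∎

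### A.2 Derivatives of the fixed point

The map $\Gamma=\Gamma_P$ is entire on $\mathbb C^p$, with
$$\nabla\Gamma(\delta)=I_p-\tilde{\mathcal I}^{-1}\mathcal J(\delta),\qquad\mathcal J(\delta)=\mathbb E\{\tfrac12|Z-\tilde e(X)|e^{V^\top\delta}XX^\top\}.$$
We have $\|\nabla\Gamma(0)\|\le C\sqrt\kappa$. By Hölder's inequality, the second derivative is bounded on the unit ball. So there is a constant $\rho_0$ such that $\|\nabla\Gamma\|\le1/4$ on the ball of radius $4\rho_0$. Since $\Gamma(\delta^*)=\delta^*$, also $\|\Gamma(0)\|\le C\sqrt\kappa$.

For $|\lambda|\le2$ and $\|y\|\le\rho_0$, the map $\delta\mapsto\lambda\Gamma(\delta)+y$ is therefore a $\frac12$-contraction of that ball into its interior. Its fixed point $G_\lambda(y)$ is holomorphic in $(\lambda,y)$ and 2-Lipschitz in $y$. It satisfies $\|G_\lambda(0)\|\le C\sqrt\kappa$ and $G_1(0)=\delta^*$.

Given observations $O_1,\dots,O_j$, let $P_w$ be $P$ plus a point mass of size $w_i$ at each $O_i$. For small $w\in\mathbb C^j$, let $\delta(\lambda,w)$ be the holomorphic solution of $\delta=\lambda\Gamma_{P_w}(\delta)$ with $\delta(\lambda,0)=G_\lambda(0)$. Define
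$$D_j^\lambda H=[w_1\cdots w_j]\,H\{\delta(\lambda,w)\}.$$

**Lemma 3.** *Let $1\le j\le K$, $0<|\lambda|\le2$ and $0<\rho\le\rho_0$. Put $\Phi=H\circ G_\lambda-H\{G_\lambda(0)\}$.*

*(a) There is a variable $\Lambda$, not depending on $H$, with $\|\Lambda\|_4\le(C\sqrt{jd}/\rho)^j$ and*
$$|D_j^\lambda H|\le\Lambda\sup\{|\Phi(y)|:\ y\in\operatorname{span}(R_1,\dots,R_j),\ \|y\|\le\rho\}.$$

*(b) For nonrandom $H$, $\ \|D_j^\lambda H\|_2\le d^{-1/2}(C\sqrt{jd}/\rho)^j\sup_{\|y\|\le\rho}|\Phi(y)|$.*

*Proof.* Write $G=G_\lambda$ and $\mathbf R=(R_1,\dots,R_j)$. The fixed point equation says that $\delta=G(\mathbf Ra)$, where $a=a(w)$ solves
$$a_i=\lambda w_ie^{u_i(a)},\qquad u_i(a)=V_i^\top G(\mathbf Ra).$$
Let $\equiv$ denote equality of power series modulo the squares of the variables.

*Step 1: decoupling.* We use a random subset, as in the decoupling of quadratic forms [22, Chapter 6]. For a uniformly random $I\subseteq\{1,\dots,j\}$, put
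$$\bar u_i(a)=2\,\mathbb E_I\Big[\mathbf 1(i\in I)\,V_i^\top G\Big(2\sum_{l\notin I}a_lR_l\Big)\Big].$$
Take a set $A$ with $i\notin A$. The coefficient of $\prod_{l\in A}a_l$ in $\bar u_i$ equals that in $u_i$ times $2\cdot2^{|A|}P(i\in I,\ A\cap I=\emptyset)=1$. Thus $u_i-\bar u_i$ lies in the ideal generated by $a_i$ and the squares.

Each $a_l(w)$ is a multiple of $w_l$, so $a_i(w)\equiv\lambda w_ie^{\bar u_i\{a(w)\}}$. By induction on the degree, this system determines $a(w)$ modulo squares. Hence $a(w)\equiv\bar a(w)$, the exact solution of $\bar a_i=\lambda w_ie^{\bar u_i(\bar a)}$.

*Step 2: inversion.* Good's formula [23] states that if $\bar a_i=w_ig_i(\bar a)$ with $g_i(0)\ne0$, then
$$[w_1\cdots w_j]F\{\bar a(w)\}=[a_1\cdots a_j]\ F(a)\prod_ig_i(a)\ \det\big(\mathbf 1_{i=l}-a_l\,\partial_l\log g_i(a)\big).$$
Therefore, for any $F$ with $F(a)\equiv\Phi(\mathbf Ra)$,
$$D_j^\lambda H=\lambda^j[a_1\cdots a_j]\ F(a)\,e^{\sum_i\bar u_i(a)}\det\{I_j-\nabla\bar u(a)\operatorname{diag}(a)\}.\tag{3}$$

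*Step 3: Cauchy's estimate.* Put $r=\rho/\{4\sqrt j(\|\mathbf R\|+\sqrt d)\}$. On the ball $\|a\|\le2r\sqrt j$ we have $\|\bar u(a)\|\le S:=2\,\mathbb E_IS_I$, where
$$S_I=\sup\Big\{\Big(\sum_{i\in I}|V_i^\top G(y)|^2\Big)^{1/2}:\ y\in\operatorname{span}(R_l:l\notin I),\ \|y\|\le\rho\Big\}.$$
On the torus $|a_1|=\dots=|a_j|=r$, Cauchy's estimate gives $\|\nabla\bar u\|\le S/(r\sqrt j)$. The determinant in (3) is then at most $(1+S/\sqrt j)^j\le e^{\sqrt jS}$ in modulus. The exponential factor is also at most $e^{\sqrt jS}$. Consequently
$$|D_j^\lambda H|\le\Lambda\sup_{\rm torus}|F|,\qquad\Lambda=(2/r)^je^{2\sqrt jS}.$$
Apply Lemma 2 given the observations outside $I$, and then Jensen's inequality in $I$. This gives $\|e^{2\sqrt jS}\|_8\le C^j$. By (F2) and $j\le6d$, $\|r^{-j}\|_8\le(C\sqrt{jd}/\rho)^j$. Taking $F(a)=\Phi(\mathbf Ra)$ proves (a).

*Step 4: the extra factor.* Put $y_l=\sum_{m\le l}a_mR_m$. Telescoping gives
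$$\Phi(\mathbf Ra)\equiv F(a):=\sum_la_lR_l^\top\nabla\Phi(y_{l-1}).$$
Let $A=\sup_{\|y\|\le\rho}|\Phi|$. On the torus, $\|y_l\|\le\rho/4$. On the ball of that radius, $\nabla\Phi$ is bounded by $CA/\rho$ and is $(CA/\rho^2)$-Lipschitz. Apply Lemma 2 to each $R_l$ given its predecessors, and use $r\le\rho/\sqrt{jd}$. This yields $\|\sup_{\rm torus}|F|\|_4\le CjAd^{-1/2}$, which proves (b). ∎

### A.3 Accuracy of the debiased weights

Let $Q$ be a law of $O$ with $|Y|\le1$ that satisfies the exponential moment bound in Assumption 2. Define
$$\mathbb S=\mathcal I^{-1}\mathbb P_2[X\{Z-e(X)\}],\qquad g(f,Q)=\mathbb E_Q\{Wf'(X^\top\beta)X\},$$
$$\operatorname{Rem}(f,Q)=\mathbb E_Q[W\{\hat f(X)-f(X^\top\beta)\}]-g(f,Q)^\top\mathbb S.$$

**Lemma 4.** *Let $f$ be entire with $|f'(z)|\le Le^{2|\Re z|+t|\Im z|}$, where $t\ge1$. Let $X_0\sim Q$ be independent of fold 2. There are constants $C_1\ge1$ and $c>0$, depending only on $B$, such that:*

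*(i) $\|\hat f(X_0)-f(X_0^\top\beta)\|_2\le CL\sqrt\kappa\,e^{C_1\kappa t^2}$;*

*(ii) $\|\operatorname{Rem}(f,Q)\|_2\le CLt\gamma^2e^{C_1\kappa t^2}$;*

*(iii) if $Q$ satisfies (1) at $b=\beta$ and $K\kappa\le c$, then*
$$\|\operatorname{Rem}(f,Q)\|_2\le CL2^{-K}e^{C_1\kappa t^2}+C\gamma^2\|f'\|_{L^1}+\sum_{k=2}^K(C_1\gamma)^k\|f^{(k)}\|_{L^1}.$$

*Proof.* *Hoeffding decomposition.* Put $D_0^\lambda H=H\{G_\lambda(0)\}-H(\delta^*)$. Let $\Sigma_K$ sum the Taylor coefficients in $\lambda$ up to order $K$.

For a symmetric kernel $\phi$ of order $m$, the coefficient of $w_1\cdots w_j$ in $\int\phi\,dP_w^{\otimes m}$ is $j!\binom mj$ times $\phi$ integrated over $m-j$ arguments. Hoeffding's decomposition therefore reads
$$\widehat H-H(\delta^*)=\sum_{j=0}^K\frac1{j!}\,\mathbb U_n(\pi_j\Sigma_KD_jH).\tag{4}$$
Here $\mathbb U_n$ is the U-statistic on fold 2, and $\pi_j$ is the orthogonal projection on completely degenerate kernels. The terms are orthogonal. For any symmetric kernel $D$ of order $j\ge1$,
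$$\|\mathbb U_n(\pi_jD)\|_2/j!\le(j/n)^{j/2}\|D\|_2/j!\le\{e^2/(jn)\}^{j/2}\|D\|_2.\tag{5}$$
Cauchy's formula on $|\lambda|=2$ and Minkowski's inequality give
$$\|\Sigma_KD_jH\|_2\le2\sup_{|\lambda|=2}\|D_j^\lambda H\|_2,\qquad\|\Sigma_KD_jH-D_j^1H\|_2\le2^{-K}\sup_{|\lambda|=2}\|D_j^\lambda H\|_2.\tag{6}$$

*Part (i).* For $H=H_{X_0}$, the supremum in Lemma 3(a) is at most $LS_2\exp(2|X_0^\top\tilde\beta|+3tS_1)$. Here $S_1$ and $S_2$ are the suprema of $|X_0^\top G_\lambda(y)|$ and $|X_0^\top\{G_\lambda(y)-G_\lambda(0)\}|$ over the same set. By Lemma 2 and Hölder's inequality, this bound has $L^4$ norm at most $L\rho\exp\{Cj+Ct^2(\kappa+\rho^2)\}$.

Choose $\rho=\rho_0\min(1,\sqrt j/t)$. The right side of (5) with $D=D_j^\lambda H_{X_0}$ is then at most
$$v_j=CL\sqrt\kappa\,\{C\kappa(1+t^2/j)\}^{(j-1)/2}e^{C\kappa t^2}.$$
The same mean value bound gives $\|D_0^\lambda H_{X_0}\|_2\le CL\sqrt\kappa e^{C\kappa t^2}$. Moreover,
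$$\sum_{j\ge2}\{C\kappa(1+t^2/j)\}^{j-1}\le\sum_{m\ge1}\Big\{(2C\kappa)^m+\frac{(2C\kappa t^2)^m}{m!}\Big\}\le C'\kappa t^2e^{C'\kappa t^2}.\tag{7}$$
Together with (4) and (6), this proves (i).

*Part (ii).* Take $H=\mathbb E_Q(WH_X)$, so that $\widehat H=\mathbb E_Q\{W\hat f(X)\}$. By Jensen's inequality, the bounds just proved hold for $H$. So replacing each $\Sigma_KD_jH$ by $D_j^1H$ in (4) costs at most $CL2^{-K}e^{C\kappa t^2}$, and $2^{-K}\le\gamma^2$.

Next, $D_0^1H=0$ and
$$D_1^1H=g(f,Q)^\top\mathcal J(\delta^*)^{-1}X\{Z-\tilde e(X)\}e^{V^\top\delta^*}.$$
The variable $\{Z-\tilde e(X)\}e^{V^\top\delta^*}$ is within $C\sqrt\kappa$ of $Z-e(X)$ in $L^4$. Hence $\|\mathcal J(\delta^*)-\mathcal I\|\le C\sqrt\kappa$. The term $j=1$ is therefore within $C\gamma^2\|g(f,Q)\|$ of $g(f,Q)^\top\mathbb S$ in $L^2$, and $\|g(f,Q)\|\le CL$.

For the other terms, $\sup_{\|y\|\le\rho}|\Phi|\le CL\rho e^{Ct^2(\kappa+\rho^2)}$. With the same $\rho$ as before, Lemma 3(b) bounds term $j$ by $d^{-1/2}v_j$. Now (7) and $\kappa d^{-1/2}=\gamma^2$ prove (ii).

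*Part (iii).* By (1), $\|g(f,Q)\|\le C\|f'\|_{L^1}$. It remains to bound the terms $j\ge2$ more sharply.

Normalize the measure $|f^{(k)}(x^\top\beta)|\,dQ(x)$ by $\|f^{(k)}\|_{L^1}$, and call the result $\mu$. By (1), $\int e^{(v^\top x)^2/B^2}d\mu\le B$ for all unit $v$. A $\frac12$-net of the sphere gives $\int e^{\|x\|^2/(4B^2)}d\mu\le5^pB$, so $\int\|x\|^kd\mu\le(Cd)^{k/2}$ for $k\le K$. The Hilbert–Schmidt norm $A_k$ of the tensor $\nabla^kH(\delta^*)$ thus satisfies
$$A_k^2\le\|f^{(k)}\|_{L^1}^2\iint|x^\top\bar x|^k\,d\mu(x)\,d\mu(\bar x)\le\|f^{(k)}\|_{L^1}^2(Ckd)^{k/2}.\tag{8}$$
Also $A_1=\|g(f,Q)\|$.

For $J\subseteq\{1,\dots,j\}$, let $\delta_J$ be the coefficient of $\prod_{i\in J}w_i$ in $\delta(1,w)$. It depends only on the observations in $J$. By the chain rule,
$$D_j^1H=\sum_{\{J_1,\dots,J_k\}}\nabla^kH(\delta^*)[\delta_{J_1},\dots,\delta_{J_k}],$$
where the sum is over set partitions. Lemma 3(b), applied to linear functions, gives $\mathbb E(\delta_J\delta_J^\top)\preceq m_{|J|}^2I_p$ with $m_b=d^{-1/2}(Cbd)^{b/2}$. The vectors in each summand are independent, so its $L^2$ norm is at most $A_k\prod_im_{|J_i|}$.

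There are $j!/\prod_ib_i!$ ordered partitions with block sizes $b_1,\dots,b_k$, and at most $2^j$ choices of sizes. By convexity, $\prod_ib_i^{b_i}\ge(j/k)^j$. By the first bound in (5), term $j$ therefore has norm at most
$$\Big(\frac jn\Big)^{j/2}\sum_{k=1}^j\frac{A_k}{k!}\sum_{b_1+\dots+b_k=j}\prod_i\frac{m_{b_i}}{b_i!}\le\sum_{k=1}^j\frac{A_k}{k!}\Big(\frac{Ck}N\Big)^{k/2}(Ck\kappa)^{(j-k)/2}.$$
When $CK\kappa\le1/4$, the sum over $2\le j\le K$ is at most
$$CA_1\gamma^2+2\sum_{k=2}^K\frac{A_k}{k!}\Big(\frac{Ck}N\Big)^{k/2}.$$
Inserting (8) and $k^{3k/4}\le e^kk!$ proves (iii). ∎

### A.4 Upper bounds and proof of Theorem 2

Fix $c_1=1/(20C_1)$, so that $e^{C_1\kappa T_1^2}\le d^{1/20}$. Below, functions without hats are evaluated at $X^\top\beta$. From (2),
$$\widehat M_W-M_W=(\mathbb P_3-P)(W\omega_{T_1})+\{g(\omega_{T_1},P)+g(f_*,\check Q)\}^\top\mathbb S+\sum_{m=1}^4E_m,\tag{9}$$
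where
$$E_1=(\mathbb P_3-P)\{W(\hat\omega_{T_1}-\omega_{T_1})\},\qquad E_2=\operatorname{Rem}(\omega_{T_1},P)+\operatorname{Rem}(f_*,\check Q),$$
$$E_3=(\check Q-P)(Wf_*),\qquad E_4=P\{W(\omega_{T_2}-\omega)\}.$$
The law $\check Q$ does not depend on fold 2, so Lemma 4 applies to it conditionally.

**Jump or kink.** The $s$th distributional derivative of $\omega$ is a finite measure, and $\chi$ is even with integral 1. Taylor's formula and Bernstein's inequality for entire functions of exponential type give, for $t\ge1$ and $k\ge1$,
$$\|\omega-\omega_t\|_{L^1}\le Ct^{-s},\qquad\|\omega-\omega_t\|_{L^\infty}\le Ct^{1-s},\tag{10}$$
$$\|\omega_t^{(k)}\|_{L^1}\le Ct^{\max(k-s,0)},\qquad|\omega_t'(z)|\le Ct^{2-s}e^{t|\Im z|}.\tag{11}$$
For $s=2$ we also have $\|\omega'-\omega_t'\|_{L^1}\le C/t$.

**Lemma 5.** *If $\kappa\ell T<1$, then $\mathbb E\sup_{b\in\mathcal B}|(\mathbb P_3-P)\{Wf_*(X^\top b)\}|\le C\Delta_s$.*

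*Proof.* Write $f_*$ as a sum of bands $f=\omega_{\min(2t,T_2)}-\omega_t$ over $t=2^mT_1<T_2$. For one band, put $g_b=t^{s-1}Wf(X^\top b)$. By (10), $\|t^{s-1}f\|_{L^q}^q\le C^q/t$. Bernstein's inequality gives $\|f'\|_{L^q}\le2t\|f\|_{L^q}$. Using (1) along the segment from $b$ to $\bar b$, we obtain for integers $q\ge2$
$$\mathbb E|g_b|^q\le C^q/t,\qquad\mathbb E|g_b-g_{\bar b}|^q\le q!\,(Ct\|b-\bar b\|)^q/t.$$

Bernstein's maximal inequality states that if $M\ge2$ functions satisfy $\mathbb E|g|^q\le q!A^q/t$ for all $q\ge2$, then
$$\mathbb E\max_g|(\mathbb P_3-P)g|\le CA\big\{\sqrt{\log M/(nt)}+\log M/n\big\}.$$
The ball $\mathcal B$ has nets of mesh $2^{-i}/t$ and log-cardinality at most $Cd(\ell_t+i)$, where $\ell_t=\log(e+t\sqrt\kappa)\le C\ell(1+m)$. Chaining over $i\ge0$ gives
$$\mathbb E\sup_b|(\mathbb P_3-P)g_b|\le C\{\sqrt{\kappa\ell_t/t}+\kappa\ell_t\}\le C(1+m)\sqrt{\kappa\ell/t}.$$
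The last step uses $t\kappa\ell\le1$. Multiplying by $t^{1-s}$ and summing over $m$ gives $CT^{-s}\sqrt{\kappa\ell T}$. ∎

We now bound the four errors. By Lemma 4(i) and (11),
$$\|E_1\|_2\le C\gamma^2T^{2-s}d^{1/20}.$$
For $s=1$ this is at most $C\gamma$. For $s=2$ it equals $Cd^{11/20}/N$. That is $o(N^{-1/2})$ if $d\le N^{9/10}$. Otherwise it is at most $C\Delta_2$, because then $\Delta_2\ge N^{-1/8}/\log N$.

Suppose $\kappa\ell T\ge1$. Then $T_2=T_1$, $\Delta_s=T^{-s}$ and $T\le\ell\log d$. We have $E_3=0$, and $|E_4|\le C\Delta_s$ by (1) and (10). Lemma 4(ii) gives $\|E_2\|_2\le CT^2N^{-9/20}\le C\Delta_s$.

Suppose instead $\kappa\ell T<1$, that is, $\kappa\ell^2\log d<1$. Considering $d\le\sqrt N$ and $d>\sqrt N$ separately shows that $\kappa\log N\to0$. Hence $K\kappa\to0$. Also $\kappa T_2^2=c_1^2\min\{\sqrt d,(\kappa\ell^2)^{-1}\}$, so $2^{-K}e^{C_1\kappa T_2^2}\le N^{-3}$. Since $C_1\gamma T_2\le1/20$, Lemma 4(iii) and (11) give
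$$\|E_2\|_2\le C\gamma^2T_2^{2-s}\le C\gamma^s.$$
Because $P\in\mathcal Q$ and $\beta\in\mathcal B$, $|E_3|$ is at most twice the supremum in Lemma 5. Finally,
$$|E_4|\le CT_2^{-s}\le C\{\gamma^s+(\kappa\ell)^s\}\le C(\gamma^s+\Delta_s).$$

By (1) and (11), the first two terms of (9) are $O_P(N^{-1/2})$. For $s=2$ their sum is within $O_P(N^{-1/2}/T)$ of
$$(\mathbb P_3-P)(W\omega)+g(\omega,P)^\top\mathbb S.\tag{12}$$

**Analytic case.** Apply Lemma 4(i) and (ii) to $\cosh(2z)e^{i\xi z}$, with $t=1+|\xi|$ and $L=Ct$. Integrating against $|\nu|$ gives
$$\|E_1\|_2+\|E_2\|_2\le C\gamma^2\int_{|\xi|\le T_1}(1+|\xi|)^2e^{2C_1\kappa\xi^2-\pi|\xi|/8}d\xi\le C(\gamma^2+e^{-cT}).$$
For the last step, the convex function $2C_1\kappa\xi^2-\pi\xi/16$ attains its maximum over $[0,T_1]$ at an endpoint, and $\gamma^2d^{1/10}\le1$.

Also $|\omega-\omega_{T_1}|+|\omega'-\omega_{T_1}'|\le Ce^{-cT}e^{2|u|}$ on the real line. So (9) equals (12) plus $O_P(\gamma^2+e^{-cT})$. Assumption 3 was not used.

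**Conclusion.** In each case the error in $\widehat M_W$ has the order stated in Theorem 1, and this order tends to zero. Both $M_{1-Z}$ and $\mathbb E(Z)$ are bounded below, so the same order holds for $\hat\tau$.

Under the conditions of Theorem 2, all remainders beyond (12) are $o_P(N^{-1/2})$. Averaging over the cyclic assignments turns (12) into the full sample mean of
$$W\omega(X^\top\beta)-M_W+g(\omega,P)^\top\mathcal I^{-1}X\{Z-e(X)\},$$
up to $O_P(1/N)$. The delta method for the two ratios gives the expansion with $\varphi$.

For the variance, $\omega(X^\top\tilde\beta)$ and $\omega'(X^\top\tilde\beta)$ converge in $L^2(P)$ to their values at $\beta$. In the kink case this uses (1): for any $x>0$, the two scores lie on opposite sides of $u_0$ with probability at most $2Bx+C\kappa/x^2$. The vector $\mathbb P_2\{W\omega'(X^\top\tilde\beta)X\}$ has total variance $O(p/n)=o(1)$, so it is consistent for $g(\omega,P)$ in Euclidean norm.

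Thus $\hat\varphi$ is a finite linear combination, with consistent coefficients, of $L^2(P)$-consistent functions that do not depend on fold 3. Markov's inequality gives $\mathbb P_3(\hat\varphi-\varphi)^2=o_P(1)$. Since $\mathbb E\varphi^4\le C$, Chebyshev's inequality and the Berry–Esseen theorem complete the proof. ∎

### A.5 Lower bounds

Here $d=p$. We use Le Cam's bound. Suppose two priors give sets of values of $\tau$ more than $2r$ apart, and their data laws have total variation distance $\epsilon$. Then any estimator errs by more than $r$ with probability at least $(1-\epsilon)/2$ under one of them.

**A submodel.** Let $Z\sim\mathrm{Bern}(1/2)$, $X=(1,U^\top)^\top$ and $U\mid Z\sim\mathrm N(Z\theta,I_{p-1})$. The PS is logistic with score
$$\eta_\theta=\theta^\top U-\|\theta\|^2/2.$$
Among controls, $\eta_\theta$ has the $\mathrm N(-v^2/2,v^2)$ density $f_v$, where $v=\|\theta\|$.

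For $\theta\in\Theta=\{\theta_1\ge3/4,\ \|\theta\|\le2\}$ and any outcome bounded by 1, the law is in $\mathcal P$ when $B$ is large. Indeed, $\mathbb E(XX^\top)\succeq I_p/2$, and $\int\omega f_v$ is bounded above and below. Assumption 3 follows from the remark in Section 2.1, applied to $U_1$.

Let $\theta_0$ be the first coordinate vector, and put $m=p-2$. At $\theta_0$, give the treated a $\pm1$ outcome with mean $0$ or $cN^{-1/2}$. This proves $\mathfrak R\ge cN^{-1/2}$ for every $h$. From now on, treated outcomes are zero.

**The term $\gamma$ for a jump.** Give controls the fixed outcome $Y=\mathbf 1(\eta_{\theta_0}>u_0)$. Compare $\theta_0$ with
$$\theta=\sqrt{1-r^2}\,\theta_0+r\zeta,\qquad r=c\gamma,$$
where $\zeta$ is uniform on $\{0\}\times\{\pm m^{-1/2}\}^m$. Only the law of the treated covariates changes. Given the number $N_1$ of treated, and with $\bar\theta$ an independent copy of $\theta$, one plus the chi-square divergence equals
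$$\mathbb E\exp\{N_1(\theta-\theta_0)^\top(\bar\theta-\theta_0)\}\le\exp\{Nr^4+N^2r^4/(2m)\}.$$
This is as close to 1 as we wish for small $c$.

We have $\eta_\theta=\sqrt{1-r^2}\,U_1+rU_*-\frac12$, where $U_*$ is standard normal and independent of $U_1$ among controls. The denominator of $\mu_0$ does not change. Write $\omega$ as a nonzero multiple of $\mathbf 1(u>u_0)$ plus a Lipschitz function.

The Lipschitz part changes the numerator by $o(r)$, by dominated convergence and $\mathbb EU_*=0$. The indicator changes it by a fixed nonzero multiple of $P(\eta_\theta\le u_0<\eta_{\theta_0}\mid Z=0)$. For small $r$, this event contains $\{u_0<\eta_{\theta_0}\le u_0+r,\ U_*\le-2\}$, which has probability at least $cr$. Hence $\mathfrak R\ge c\gamma$.

The remaining terms come from the following lemma.

**Lemma 6.** *There is $c_2>0$ with the following property. For $v\in[3/4,2]$, let $\psi_v$ be real Schwartz functions, measurable in $v$, with $\|\psi_v\|_{L^\infty}\le1$ and $\|\psi_v\|_{L^2}^2\le c_2\kappa\ell$. Suppose their Fourier transforms $\mathcal F\psi_v$ vanish on $(-7T,7T)$. Then, for large $N$,*
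$$\mathfrak R\ge c\inf_v\Big|\int\omega f_v\psi_v\Big|.$$

*Proof.* Under both priors, draw $\theta\sim\mathrm N(\theta_0,I_{p-1}/N)$. Then $P(\theta\notin\Theta)=o(1)$, which changes Le Cam's bound only by $o(1)$.

Controls have $Y\in\{\pm1\}$. Under the first prior its conditional mean is zero, so $\tau=0$. Under the second prior the conditional mean is $g_\theta(U)=\psi_{\|\theta\|}(\eta_\theta)\mathbf 1(\theta\in\Theta)$. Then $|\tau|\ge c\inf_v|\int\omega f_v\psi_v|$ on $\Theta$.

Condition on all treatments and on the treated covariates, whose law is the same under both priors. The posterior of $\theta$ is Gaussian with covariance $I_{p-1}/(N+N_1)$. The control covariates remain standard normal and independent of $\theta$. For independent posterior draws $\theta$ and $\bar\theta$, one plus the conditional chi-square divergence is
$$\mathbb E\big\{1+\mathbb E_U(g_\theta g_{\bar\theta})\big\}^{N-N_1}\le\mathbb E\exp\{N|\mathbb E_U(g_\theta g_{\bar\theta})|\}.\tag{13}$$

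Let $\varrho$ be the distance from $\theta$ to the real line spanned by $\bar\theta$. For $\theta,\bar\theta\in\Theta$, with norms $v$ and $\bar v$, Fourier inversion gives
$$|\mathbb E_U(g_\theta g_{\bar\theta})|\le C\iint|\mathcal F\psi_v(\xi)|\,|\mathcal F\psi_{\bar v}(\bar\xi)|\,e^{-\|\xi\theta+\bar\xi\bar\theta\|^2/2}\,d\xi\,d\bar\xi.$$
On the support of the integrand, $\|\xi\theta+\bar\xi\bar\theta\|$ is at least $7T\varrho$ and at least $\big||\xi|v-|\bar\xi|\bar v\big|$. Use each bound on half of the exponent. The kernel $\exp\{-(|\xi|v-|\bar\xi|\bar v)^2/4\}$ has bounded integrals in each variable. Schur's test and Plancherel's identity therefore give, for small $c_2$,
$$N|\mathbb E_U(g_\theta g_{\bar\theta})|\le\frac{m\ell}8\exp(-49T^2\varrho^2/4).$$

Given $\bar\theta$, the variable $(N+N_1)\varrho^2$ is noncentral chi-square with $m$ degrees of freedom. So $\varrho^2$ is stochastically at least $mx/(2N)$, where $mx$ is central chi-square with $m$ degrees of freedom. Since $T^2=N\log p/p$ and $m\ge2p/3$, (13) is at most
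$$\mathbb E\exp(m\ell\,p^{-4x}/8).$$
Use the Chernoff bound $P(x\le y)\le(ye^{1-y})^{m/2}$ for $y\le1$, and split the expectation into three ranges.

* The range $x\ge1/2$ contributes at most $e^{\ell/p}\to1$.
* The range $(\log p)^{-1/2}\le x<1/2$ contributes at most $\exp(m\ell e^{-4\sqrt{\log p}})(\sqrt e/2)^{m/2}\to0$.
* The range $x<(\log p)^{-1/2}$ contributes at most $\exp(m\ell/8+m/2-m\ell/4)\to0$.

So the divergence tends to zero uniformly, and Le Cam's bound applies. ∎

**The term $\Delta_s$.** Put $t=14T$ and $\Xi=\chi_2-\chi_1$. Then $\Xi(0)=\chi(0)>0$, and $\mathcal F\Xi$ vanishes on $(-\frac12,\frac12)$. Take
$$\psi_v(u)=\varepsilon\,\Xi^{(s)}\{t(u-u_0)\},\qquad\varepsilon=c\min\{1,\sqrt{\kappa\ell T}\}.$$
Since $\|\psi_v\|_{L^2}^2=C\varepsilon^2/t$, Lemma 6 applies for small $c$. Let $\mathsf J\ne0$ be the jump of $\omega^{(s-1)}$ at $u_0$. Integrating by parts $s$ times gives, uniformly in $v$,
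$$\int\omega f_v\psi_v=(-1)^s\varepsilon t^{-s}\{\mathsf Jf_v(u_0)\Xi(0)+O(1/t)\}.$$
Hence $\mathfrak R\ge c\Delta_s$. This completes parts (a) and (b) of Theorem 1.

**The analytic case.** The function $\sigma$ has a pole at $i\pi$, and $h$ is unbounded near infinity. So $i\pi$ is an isolated, nonremovable singularity of $\omega$. For some $k\ge0$, therefore,
$$\oint(z-i\pi)^k\omega(z)\,dz\ne0,\tag{14}$$
where the integral is over the circle $|z-i\pi|=1$.

Put $t=14T$, $F=\omega f_v$ and $E=F-F*\chi_t$. Let $\epsilon=\sup_{[-2,2]}|E|$. The function $F*\chi_t$ is entire and bounded by $Ce^{t|\Im z|}$. Thus $E$ is holomorphic and bounded by $Ce^{2\pi t}$ on
$$\{|\Re z|\le2,\ 0\le\Im z\le2\pi,\ |z-i\pi|\ge1/2\}.$$
In this domain, the harmonic measure of the bottom edge is bounded below on the circle $|z-i\pi|=1$. Subharmonicity of $\log|E|$ gives $|E|\le C\epsilon^ce^{2\pi t}$ on that circle.

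Since $1/f_v$ is entire, the integral (14) equals $\oint(z-i\pi)^kE(z)/f_v(z)\,dz$. It follows that $\epsilon\ge e^{-Ct}$, uniformly in $v$.

The functions $F$ are uniformly Lipschitz on $\mathbb R$, so $|F-F*\chi_{\bar t}|\le C/\bar t$ there. Take $\bar t=e^{C't}$ with $C'$ large. Let $u_v$ be the first point, in a fixed enumeration of the rationals in $[-2,2]$, at which $|F*(\chi_{\bar t}-\chi_t)|\ge e^{-Ct}/2$. The functions
$$\psi_v(u)=c\sqrt\kappa\ \bar t^{\,-1}(\chi_{\bar t}-\chi_t)(u_v-u)$$
satisfy the conditions of Lemma 6. Since $\sqrt\kappa\ge1/T$, we obtain $\mathfrak R\ge ce^{-CT}$. This completes part (c). ∎
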